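# The Price of an Information Bottleneck That Holds Beyond the Training Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized encoder is trained to balance cross-entropy against mutual information under one input distribution, and is then used under another. We ask whether one encoder can be almost optimal at training time and stay within a bounded factor of the optimum under *every* input distribution. If exact training optimality is required, no uniform factor exists. We show that a slack of $1+\epsilon$ is enough. Every variational classifier with output probabilities at least $\eta$ can be converted, at that cost, into an encoder that is within a factor $\mathcal O(\log(1/\eta)/\epsilon)$ of the optimum under all shifts of the inputs. This order cannot be improved once $\epsilon\lesssim 1/\log(1/\eta)$. The dependence on $\eta$ persists at constant slack: for $\epsilon<1/26$ no finite factor is valid for all problems, whereas $\epsilon=1$ admits the factor $2$.

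## 1 Introduction

The Information Bottleneck (IB) method (Tishby et al., 1999) selects a representation that predicts the label and retains little information about the input. Both requirements refer to an input distribution, and the one met at testing time is seldom the one used for training. Vera, Piantanida and Rey Vega (2019) studied this situation for a trained encoder. They bounded the deviation of the empirical cross-entropy from its mean in terms of the input–representation mutual information under the testing law. Their result says how accurately the testing performance can be measured. It leaves open whether that performance, or that mutual information, is anywhere near what an encoder designed for the testing law would achieve.

Most rigorous work on the IB assumes that the two laws coincide (Shamir et al., 2010; Vera et al., 2023; Kawaguchi et al., 2023; Sefidgaran et al., 2023). Under shift, Ahuja et al. (2021) prove guarantees in linear structural models, and Federici et al. (2021) show that discarding information can increase the error. Ruan et al. (2022) characterize representations that preserve the optimal risk across domains. Robust variants of the IB penalize Fisher information (Pensia et al., 2020) or optimize against a worst joint law with fixed marginals (Dikshtein et al., 2022). As far as we know, no earlier result keeps an encoder nearly optimal for its training law while comparing it with the optimum of an arbitrary, unknown testing law.

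We borrow the form of this question from the consistency–robustness trade-off for online algorithms with predictions (Lykouris and Vassilvitskii, 2018; Purohit et al., 2018). Here the training distribution plays the role of the prediction.

### 1.1 Our Contribution

Let $\Gamma(\epsilon,\eta)$ be the best factor that can be guaranteed on all testing laws by encoders within $1+\epsilon$ of the training optimum, when label probabilities are at least $\eta$. Theorems 1 and 2 give
$$
\Gamma(\epsilon,\eta)=\Theta\!\left(\frac{\log(1/\eta)}{\epsilon}\right)
\qquad\text{for }\ \eta\le\frac18,\quad \epsilon\le\frac1{256\log(1/\eta)},
$$
with absolute constants. The upper bound holds for all $\epsilon\le1$ and comes from an explicit modification of any trained variational classifier. It does not depend on the size of the shift, the input space, the latent dimension or the Lagrange multiplier.

The floor $\eta$ is the one assumed by Vera et al. (2019), and it may look like a technical convenience. Theorem 3 shows that it is essential: $\Gamma(\epsilon,\eta)\to\infty$ as $\eta\to0$ for every fixed $\epsilon<1/26$. The proof uses point–line incidences and locally decodable codes.

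Section 2 sets up the problem. Section 3 presents the encoder and its guarantee, Section 4 gives the converse results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Representations Under a Change of Distribution

Inputs belong to a standard Borel space $\mathcal X$ and labels to a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. We write $W_x=P_{Y|X}(\cdot|x)$. The input law $p$ may change between training and testing, while $W$ stays fixed. Corollary 1 relaxes this.

An encoder $q$ draws $U\sim q_x$ in a standard Borel space, independently of $Y$ given $X=x$. A decoder $Q$ assigns a label distribution $Q_u$ to each $u$. The cross-entropy is $\mathcal L_p(q,Q)=\mathbb E[-\log Q_U(Y)]$. Fix a multiplier $\lambda\in(0,1)$.

**Definition 1 (Excess cost).** The excess cost of $q$ under $p$ is
$$
J_p(q):=\min_Q\mathcal L_p(q,Q)+\lambda I(X;U)-H(Y|X)=I(X;Y|U)+\lambda I(X;U).
$$
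Its infimum over all encoders is denoted by $J_p^*$.

In practice one trains a triple $(q,Q,\pi)$, where $\pi$ is a prior on the latent space. Up to the constant $H(Y|X)$, the training objective is the *variational cost*
$$
V_p:=\mathbb E\,\mathcal D(W_X\|Q_U)+\lambda\,\mathbb E\,\mathcal D(q_X\|\pi)\ \ge\ J_p(q). \tag{1}
$$
Equality holds when $Q=P_{Y|U}$ and $\pi=P_U$, in which case we call them *matched* to $p$.

**Remark 1.** In $J_p(q)$ the encoder is frozen and the decoder is matched to the testing law. The matched decoder is determined by $p$ and $W$, so once $W$ is known it requires no testing labels.

**Definition 2 (Price of robustness).** An encoder is *$\epsilon$-optimal* for a training law $p_0$ if $J_{p_0}(q)\le(1+\epsilon)J^*_{p_0}$. It is *$\Gamma$-robust* if $J_p(q)\le\Gamma J_p^*$ for every $p$.

Let $\Gamma(\epsilon,\eta)$ be the infimum of the $\Gamma$ for which an $\epsilon$-optimal, $\Gamma$-robust encoder exists for all finite $\mathcal X,\mathcal Y$, all $W$ with entries at least $\eta$, all $\lambda$ and all $p_0$.

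## 3 An Information-Theoretic Bound for Every Testing Law

**Assumption 1.** A triple $(q,Q,\pi)$ is given, with $Q_t(y)\ge\eta>0$ for every latent value $t$ and label $y$. We put $\Lambda:=2+\log(1/\eta)$.

For $\epsilon\in(0,1]$ let
$$
M=\left\lceil\frac{6\Lambda}{\epsilon\lambda}\right\rceil,\qquad N=\left\lfloor\frac{\epsilon}{3\lambda}\right\rfloor .
$$
On input $x$, the encoder $q^\epsilon$ proceeds as follows.

1. Draw labels $Y_1,\dots,Y_M,Y_1',\dots,Y_N'$ independently from $W_x$. They are internal to the encoder and conditionally independent of the true label.
2. Draw a latent value $T$ from
$$
\hat q(dt)\ \propto\ \pi(dt)\prod_{i=1}^M Q_t(Y_i)^{1/(\lambda M)}. \tag{2}
$$
3. Output $U=(T,Y_1',\dots,Y_N')$.

**Theorem 1 (One encoder for all testing laws).** *Under Assumption 1, for every input law $p$,*
$$
J_p(q^\epsilon)\le\min\left\{(1+\epsilon)\,V_p,\ \ \frac{7\Lambda}{\epsilon}\,J_p^*\right\}. \tag{3}
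$$
*In particular, $\Gamma(\epsilon,\eta)\le7\Lambda/\epsilon$.*

The proof is in Appendix A. We comment on each ingredient.

- **$(1+\epsilon)V_p$.** The new encoder loses at most a factor $1+\epsilon$ against the trained model, on the training law and on any other. The model need not be optimal. Normal, log-normal and Bernoulli encoders of any depth are covered.
- **$7\Lambda J_p^*/\epsilon$.** The competitor is unrestricted and knows $p$. The training and testing supports may be disjoint.
- **$M$ and $N$.** Passing through $M$ labels prevents the encoder from spending much information on inputs that the label barely distinguishes. The $N$ appended labels supply distinctions that the training law did not reward.
- **$\eta$.** Any decoder can be mixed with the uniform law with weight $\gamma\le1/2$. This raises $V_p$ by at most $2\gamma$ and gives $\Lambda=2+\log(|\mathcal Y|/\gamma)$.

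The construction uses $W$. If only an estimate is available, or if the label law also shifts, the loss is governed by the Hellinger distance
$$
\mathcal D_{\rm HL}(W\|\widehat W|p)=\Big(\tfrac12\,\mathbb E_p\big\|\sqrt{W_X}-\sqrt{\widehat W_X}\big\|_2^2\Big)^{1/2}.
$$

**Corollary 1 (Estimated label law).** *Build $q^\epsilon$ and its matched decoder from a soft classifier $\widehat W\ge\eta$ instead of $W$. Let $C_p$ be the resulting value of $\mathcal L_p+\lambda I(X;U)-H(Y|X)$ under the true testing law $(p,W)$. Let $V_p'$ be the variational cost of any triple whose decoder is at least $\eta$. Then*
$$
\sqrt{C_p}\le\sqrt{\Gamma V_p'}+(1+\sqrt\Gamma)\sqrt{2\Lambda}\;\mathcal D_{\rm HL}(W\|\widehat W|p)
$$
*with $\Gamma=7\Lambda/\epsilon$. For the triple of Assumption 1, this also holds with $\Gamma=1+\epsilon$.*

## 4 Converse Results

The following bounds apply to all encoders, whatever their form or computational cost.

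### 4.1 Binary Labels: The Order of Theorem 1 Is Optimal

**Theorem 2.** *If $\eta\le1/8$ and $0<\epsilon\le1/(256\log(1/\eta))$, then*
$$
\Gamma(\epsilon,\eta)\ge10^{-5}\,\frac{\log(1/\eta)}{\epsilon}.
$$
*The bound is witnessed by a problem with three inputs and two labels.*

Letting $\epsilon\to0$ gives $\Gamma(0,\eta)=\infty$. In the example, two rare inputs have almost the same label law. One is just worth encoding and the other is not, so a nearly optimal encoder must separate them. The testing law is supported on these two inputs, and there the separation is almost entirely wasted. The proof is in Appendix B.

### 4.2 Many Labels: No Universal Factor at Constant Slack

With enough slack, $\eta$ plays no role. Known bounds on Bayesian learning curves (Haussler and Opper, 1997; Jeon et al., 2022) imply that releasing $\lfloor1/\lambda\rfloor$ sampled labels is $2$-robust; see Remark 3. Hence $\Gamma(1,\eta)\le2$. One might expect a finite bound independent of $\eta$ for every $\epsilon>0$. This is false.

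An *$(r,\delta)$-code* is a map $c:\{0,1\}^k\to\{0,1\}^m$ with $k\le m$, together with partitions $\mathcal B_1,\dots,\mathcal B_k$ of $\{1,\dots,m\}$ into blocks of size $r$, such that
$$
\mathbb P\Big(\bigoplus_{v\in B}c_v(Z)=Z_i\Big)\ge\frac{1+\delta}2
$$
for uniform $Z$, $i$ and $B\in\mathcal B_i$. The Hadamard code $c_v(z)=\langle v,z\rangle$, $v\in\mathbb F_2^k$, is a $(2,1)$-code of length $2^k$. Its blocks in $\mathcal B_i$ are the pairs that differ only in coordinate $i$.

**Theorem 3.** *Let $r\ge2$, $\delta\in(0,1]$ and $\xi=\delta/(9(2^r-1))$, and let $\epsilon\ge0$ satisfy $(1+\epsilon)(1-\xi)<1$. There are $a,A>0$, depending only on $(r,\delta,\epsilon)$, such that every $(r,\delta)$-code with $k$ message bits and length $m$ gives*
$$
\Gamma(\epsilon,e^{-Am})\ge ak .
$$
*In particular, for every fixed $\epsilon<1/26$,*
$$
\Gamma(\epsilon,\eta)=\Omega\big(\log\log(1/\eta)\big)\qquad\text{as }\eta\to0 .
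$$

The proof is in Appendix C. The input carries a key, and each label reveals at most one bit of it. Compression within $1+\epsilon$ of the training optimum forces the encoder to reveal a constant fraction of the key. This is very expensive under a testing law in which only the key varies.

**Remark 2.** A binary linear $r$-query locally decodable code with constant parameters has, for each message bit, $\Omega(m)$ disjoint sets of at most $r$ coordinates that sum to that bit (Katz and Trevisan, 2000; Goldreich et al., 2006). After padding with zeros it is an $(r,\delta)$-code with constant $\delta$, because any other linear form equals $Z_i$ with probability $1/2$.

Efremenko (2012) gives such codes with $r=3$ and $\log m=k^{o(1)}$. So for small fixed $\epsilon$, the price exceeds every power of $\log\Lambda$. Also, an upper bound $\Lambda^{o(1)}$ for every fixed $\epsilon$ would force all such constant-query codes to have superpolynomial length. A link between these codes and the failure of sampling arguments appears, in another setting, in Briët et al. (2017).

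## 5 Summary and Concluding Remarks

A relative loss $\epsilon$ at training time buys a guarantee of order $\log(1/\eta)/\epsilon$ under every shift of the inputs. For small $\epsilon$, no method does better. Without a floor on the label probabilities there is a threshold
$$
\epsilon^*=\inf\Big\{\epsilon:\ \sup_\eta\Gamma(\epsilon,\eta)<\infty\Big\}\in[1/26,\,1]
$$
below which no uniform guarantee exists.

We have not determined $\epsilon^*$, or the exact growth of $\Gamma(\epsilon,\eta)$ in $\eta$ at fixed $\epsilon$. The converse results are worst-case statements, and their constants are not optimized. We make no claim about the computational cost of sampling from (2).

# Appendix

### Notation and conventions

Logarithms are natural and $\beta:=1/\lambda$. We write $\mathcal D$ for the Kullback–Leibler divergence, $\mathrm{TV}\in[0,1]$ for total variation, $\nu(f)=\int f\,d\nu$ and $Y^n=(Y_1,\dots,Y_n)$. Since $I(X;Y|U)=H(Y|U)-H(Y|X)$, this quantity does not increase when the representation is enlarged. Standard inequalities are collected in Appendix D.

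## A Proof of Theorem 1

The first step compares sampled labels with an arbitrary representation. The lemma is known (Haussler and Opper, 1997; Jeon et al., 2022), and we include its short proof.

**Lemma 1.** *Given $X$, let $S,Y,Y_1,Y_2,\dots$ be independent, with each label distributed as $W_X$. Then*
$$
I(X;S,Y^n)\le I(X;S)+nI(X;Y|S),\qquad I(X;Y|Y^n)\le\frac{I(X;S)}{n+1}+I(X;Y|S).
$$

*Proof.* We have $I(X;Y^n|S)=H(Y^n|S)-nH(Y|X)\le nI(X;Y|S)$, which gives the first bound. By exchangeability, $I(X;Y_{j+1}|Y^j)$ is nonincreasing in $j$. Hence $(n+1)I(X;Y|Y^n)\le I(X;Y^{n+1})$, and the second bound follows from the first. ∎

The second step controls the fluctuations of a log-likelihood ratio. Let $\psi(z)=e^{-z}-1+z$. We use
$$
z^2\le(2+\max\{z,0\})\,\psi(z), \tag{4}
$$
an inequality of a kind familiar from comparisons of divergences (Birgé and Massart, 1998). For $z\le0$ it follows from the power series. For $z\ge0$ the difference of the two sides is $(2+z)e^{-z}+z-2$, which vanishes at $0$ and has derivative $1-(1+z)e^{-z}\ge0$.

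**Lemma 2.** *Let $Y\sim P$, $Q\ge\eta$, $Z=\log(P(Y)/Q(Y))$ and $d=\mathcal D(P\|Q)$. For $0\le s\le1$,*
$$
\log\mathbb E\,e^{s(d-Z)}\le s^2\Lambda d/2 .
$$

*Proof.* Since $\log u\le u-1$, the left side is at most $\mathbb E\psi(sZ)$. For $z\le0$, the power series gives $\psi(sz)\le s^2\psi(z)$. For $0\le z\le\log(1/\eta)$, inequality (4) gives $\psi(sz)\le s^2z^2/2\le s^2\Lambda\psi(z)/2$. These cases cover all values of $Z$, and $\Lambda\ge2$. Finally, $\mathbb E\psi(Z)\le d$ because $\mathbb Ee^{-Z}\le1$. ∎

The third step shows that (2) is almost as good as the trained encoder. It uses the localization technique of PAC-Bayesian analysis (Zhang, 2006; Catoni, 2007), applied separately at each input.

**Lemma 3.** *If $\theta:=2\beta\Lambda/M<1$, then for every $p$,*
$$
I(X;Y|T)+\lambda I(X;T)\le\frac{V_p}{1-\theta}.
$$

*Proof.* Fix $x$, and let expectations be over $Y^M$. Define the bounded functions
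$$
d(t)=\mathcal D(W_x\|Q_t),\qquad \hat d(t)=\frac1M\sum_{i=1}^M\log\frac{W_x(Y_i)}{Q_t(Y_i)} .
$$
Let $f=-\log\pi(e^{-\beta d})$, and let $g$ be the probability measure $e^{f-\beta d}\pi$. Every probability measure $\nu$ satisfies
$$
\mathcal D(\nu\|\pi)+\beta\nu(d)=f+\mathcal D(\nu\|g). \tag{5}
$$
Put
$$
C=\mathbb E\big[\mathcal D(\hat q\|\pi)+\beta\hat q(d)\big],\qquad K=\mathbb E\,\mathcal D(\hat q\|g),\qquad G=\beta\,\mathbb E\,\hat q(d-\hat d).
$$
All three are finite, and $C=f+K$ by (5).

The measure $\hat q$ is proportional to $e^{-\beta\hat d}\pi$, so it minimizes $\mathcal D(\nu\|\pi)+\beta\nu(\hat d)$. Compare it with $\nu=g$ and use $\mathbb E\hat d=d$. This gives $C-G\le f$, that is, $K\le G$.

Let $\Phi=2\beta(d-\hat d)-\theta\beta d$. Lemma 2 with $s=2\beta/M\le1$, and the independence of the labels, give $\mathbb Ee^{\Phi(t)}\le1$ for every $t$. By the Donsker–Varadhan and Jensen inequalities,
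$$
2G-\theta\beta\,\mathbb E\hat q(d)=\mathbb E\hat q(\Phi)\le K+\log\mathbb E\,g(e^\Phi)\le K .
$$
Therefore $K\le2G-K\le\theta\beta\,\mathbb E\hat q(d)\le\theta C$. Using (5) with $\nu=q_x$,
$$
(1-\theta)C\le f\le\mathcal D(q_x\|\pi)+\beta q_x(d).
$$
The law of $T$ given $x$ is $\mathbb E\hat q$, and $\mathcal D(\mathbb E\hat q\|\pi)\le\mathbb E\mathcal D(\hat q\|\pi)$ by convexity. Average over $x\sim p$, multiply by $\lambda$ and apply (1) to the encoder of $T$. ∎

**Proof of Theorem 1.** Our choices give $\theta\le\epsilon/3$ and $\lambda N\le\epsilon/3$. By Lemma 1 with $S=T$, and then Lemma 3,
$$
J_p(q^\epsilon)\le(1+\lambda N)I(X;Y|T)+\lambda I(X;T)\le\frac{1+\epsilon/3}{1-\epsilon/3}\,V_p\le(1+\epsilon)V_p .
$$

Now let $S$ be the output of any competing encoder, with $R=I(X;S)$ and $D=I(X;Y|S)$. The representation $U$ depends on $X$ only through $M+N$ labels, and it contains $N$ of them. By data processing and Lemma 1,
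$$
J_p(q^\epsilon)\le\lambda\big(R+(M+N)D\big)+\frac R{N+1}+D
\le\Big(1+\frac3\epsilon\Big)\lambda R+\Big(\frac{6\Lambda}\epsilon+\frac73\Big)D .
$$
Since $\Lambda\ge2+\log2>7/3$, both coefficients are at most $7\Lambda/\epsilon$. Taking the infimum over $S$ proves (3).

For finite alphabets, $J^*_{p_0}$ is attained, by the usual cardinality bound. If $W\ge\eta$, the matched decoder of an optimal encoder is an average of the $W_x$ and so is at least $\eta$. Apply (3) to this matched triple, for which $V_{p_0}=J^*_{p_0}$. ∎

**Remark 3.** For $U=Y^n$ with $n=\lfloor1/\lambda\rfloor$, Lemma 1 bounds the excess cost by $\lambda(R+nD)+R/(n+1)+D\le2(\lambda R+D)$. This is the factor $2$ quoted in Section 4.2.

**Proof of Corollary 1.** Let $h(s)=\operatorname{sgn}(s-1)\sqrt{s^2\log s^2-s^2+1}$, so that
$$
\mathcal D(P\|Q)=\sum_yQ(y)\,h\Big(\sqrt{P(y)/Q(y)}\Big)^2 .
$$
With $z=\log s^2$ we have $h'(s)^2=z^2/\psi(z)$. By (4), $h$ is $\sqrt\Lambda$-Lipschitz on $[0,\eta^{-1/2}]$. For $Q\ge\eta$, the triangle inequality then gives
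$$
\Big|\sqrt{\mathcal D(P\|Q)}-\sqrt{\mathcal D(P'\|Q)}\Big|\le\sqrt\Lambda\,\big\|\sqrt P-\sqrt{P'}\big\|_2 .
$$
Consider any triple with decoder at least $\eta$. By Minkowski's inequality, replacing $W$ by $\widehat W$ changes the square root of its variational cost by at most $\Delta=\sqrt{2\Lambda}\,\mathcal D_{\rm HL}(W\|\widehat W|p)$.

This applies to the competing triple. It also applies to $q^\epsilon$ with the decoder and prior matched to $(p,\widehat W)$. Mark costs under $\widehat W$ with a hat. Theorem 1 gives $\widehat C_p\le\Gamma\widehat V_p'$, and so
$$
\sqrt{C_p}\le\sqrt{\widehat C_p}+\Delta\le\sqrt\Gamma\,\big(\sqrt{V_p'}+\Delta\big)+\Delta .\qquad∎
$$

## B Proof of Theorem 2

**The problem.** Put $b=\log(1/\eta)\ge\log8$, $R=1/\epsilon\ge256b$ and $\mu=e^{-R}$. Let $\kappa(w)=\mathcal D(\mathrm{Ber}(w)\|\mathrm{Ber}(\eta))$. Then $0<\kappa(1/2)\le b/2$, and on $[3/8,1/2]$ we have $\kappa'\ge b+\log(21/40)\ge b/2$. Choose the multiplier by
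$$
\beta=\frac{R+24}{\kappa(1/2)}\ge\frac{2R}b\ge512 .
$$
Since $\beta(\kappa(1/2)-\kappa(3/8))\ge R/8>48$, there is $\tau\in(0,1/8)$ with
$$
\beta\,\kappa(1/2-\tau)=R-24,\qquad \tau\le\frac{96}{\beta b}. \tag{6}
$$
Take $\mathcal X=\{0,+,-\}$, with $W_0=\mathrm{Ber}(\eta)$, $W_+=\mathrm{Ber}(1/2)$ and $W_-=\mathrm{Ber}(1/2-\tau)$. The training law $p_0$ gives mass $\mu$ to each of $+$ and $-$.

**The training optimum.** The encoder $U=\mathbf 1\{X=+\}$ has $I(X;U)\le\mu(R+1)$. Decoding with $W_+$ and $W_0$ gives $\beta I(X;Y|U)\le\mu(R-24)$. Thus
$$
(1+\epsilon)\beta J^*_{p_0}\le(1+\epsilon)\mu(2R-23)\le\mu(2R-21). \tag{7}
$$

**A bound for every encoder.** Let $\nu$ be the posterior law of $X$ given $U$, and let $I_\nu$ be the value of $I(X;Y)$ under the input law $\nu$. Then
$$
\beta J_{p_0}(q)=H(X)+\mathbb E\,\Psi(\nu),\qquad\Psi(\nu):=\beta I_\nu-H(\nu).
$$
Write $t=\nu_++\nu_-$, and let $\bar w\in[\eta,\eta+t/2]$ be the probability of label $1$ under $\nu$. Note that $H(\nu)\le t\log(1/t)+2t$. We distinguish three cases.

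*Case $t\le\eta/\beta$.* Here $\kappa(\bar w)\le(\bar w-\eta)^2/(\eta(1-\eta))\le t/\beta$. The identity $I_\nu=\nu_+\kappa(1/2)+\nu_-\kappa(1/2-\tau)-\kappa(\bar w)$ gives
$$
\beta I_\nu\ge tR+24(\nu_+-\nu_-)-t .
$$
Also $t\log(1/t)=tR+t\log(\mu/t)\le tR+\mu-t$. Hence $\Psi(\nu)\ge24(\nu_+-\nu_-)-2t-\mu$.

*Case $\eta/\beta<t<1/4$.* Here $\bar w\le1/4$. Put $l=\log(1/\bar w)>1$. Pinsker's inequality and the bound $H(W_\pm)\le\log2$ give
$$
\mathcal D\big(W_\pm\|\mathrm{Ber}(\bar w)\big)\ge\max\Big\{\frac1{32},\ \frac{3l}8-\log2\Big\}\ge\frac l{64},
$$
where the first term is used for $l\le2$ and the second for $l\ge2$. So $I_\nu\ge tl/64$. Since $\bar w\le2\beta t$ and $\beta\ge512$,
$$
\log(1/t)\le l+\log(2\beta)\le\big(1+\log(2\beta)\big)\,l\le\beta l/64 .
$$
Hence $\Psi(\nu)\ge-2t$.

*Case $t\ge1/4$.* Here $\Psi(\nu)\ge-H(\nu)\ge-4t$.

Let $E$ be the set of outputs that fall in the first case. In all cases,
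$$
\Psi(\nu)\ge24(\nu_+-\nu_-)\mathbf 1_E-4t-\mu .
$$
We have $\mathbb E[\nu_\pm\mathbf 1_E]=\mu\,q_\pm(E)$, $\mathbb Et=2\mu$ and $H(X)\ge2\mu R$. Therefore
$$
\beta J_{p_0}(q)\ge\mu\big(2R-24\,\mathrm{TV}(q_+,q_-)-9\big).
$$
By (7), every $\epsilon$-optimal encoder has $\mathrm{TV}(q_+,q_-)\ge1/2$.

**The testing law.** Let $p$ be uniform on $\{+,-\}$. Pinsker's inequality gives $J_p(q)\ge\lambda I(X;U)\ge\lambda/8$. The constant encoder gives $J_p^*\le I(X;Y)\le\frac12\mathcal D(W_-\|W_+)\le2\tau^2$. If $q$ is $\Gamma$-robust, then by (6),
$$
\Gamma\ge\frac1{16\beta\tau^2}\ge\frac{\beta b^2}{16\cdot96^2}\ge\frac{Rb}{73728}\ge10^{-5}\,\frac b\epsilon .\qquad∎
$$

## C Proof of Theorem 3

Let $\zeta=1-(1+\epsilon)(1-\xi)>0$, and note that $\epsilon<1$. Fix a finite field $\mathbb F$ of characteristic $2$ with $L:=\log|\mathbb F|\ge43/\zeta$.

### C.1 Points and lines

For $F=(x_0,x_1,x_2)\in\mathbb F^3$ define
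$$
G^0=(x_0,\ x_0x_1+x_2),\qquad G^1=(x_1,x_2),\qquad g^0=x_0,\qquad g^1=x_1 .
$$
Thus $G^0$ is a point on the line with slope and intercept $G^1$. For each $s\in\{0,1\}$, $g^s$ is a coordinate of $G^s$, and $F\mapsto(G^s,g^{1-s})$ is a bijection.

Incident point–line pairs are a classical example of mutual information that cannot be extracted (Chernov et al., 2002). We need the following version of this fact. Its proof is a weighted form of the counting argument of Kővári, Sós and Turán (1954).

**Lemma 4.** *For every law of $F$ there is a function $\sigma=\sigma(F)\in\{0,1\}$ such that $S=(\sigma,G^\sigma)$ satisfies*
$$
H(S)\le2I(G^0;G^1)+\log16 .
$$

*Proof.* Let $\alpha_0,\alpha_1$ be the laws of $G^0,G^1$. Let $\sigma$ be an index attaining $\alpha^*=\max_s\alpha_s(G^s)$. Coding $S$ with the probabilities $\frac12\alpha_\sigma(G^\sigma)$ gives $H(S)\le\log2+\mathbb E\log(1/\alpha^*)$. By Jensen's inequality,
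$$
\tfrac12\,\mathbb E\log\frac1{\alpha^*}-I(G^0;G^1)\le\log\Sigma,\qquad
\Sigma:=\sum_{u\in\ell}\frac{\alpha_0(u)\alpha_1(\ell)}{\sqrt{\max\{\alpha_0(u),\alpha_1(\ell)\}}},
$$
where the sum runs over incident points $u$ and lines $\ell$ of positive mass.

Let $\Sigma_0$ be the part of $\Sigma$ with $\alpha_0(u)\ge\alpha_1(\ell)$. By the Cauchy–Schwarz inequality,
$$
\Sigma_0^2\le\sum_\ell\alpha_1(\ell)\Big(\sum_{u\in\ell:\ \alpha_0(u)\ge\alpha_1(\ell)}\sqrt{\alpha_0(u)}\Big)^2 .
$$
Expand the square. The diagonal terms sum to at most $1$. An ordered pair $u\ne u'$ occurs with at most one line, and for that line $\alpha_1(\ell)\le\sqrt{\alpha_0(u)\alpha_0(u')}$. So the off-diagonal terms also sum to at most $1$, and $\Sigma_0\le\sqrt2$.

Two distinct lines share at most one point, so the same bound holds for the remaining part of $\Sigma$. Hence $2\log\Sigma\le\log8$. ∎

### C.2 Queries on a block

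Consider $r$ triples $F_B=(F_1,\dots,F_r)$. We define two kinds of queries $\omega$. Each has an answer $\phi_\omega(F_B)$ and a weight $w_b(\omega)$ that depends on a bit $b$. Let $\tau=r/(3(1-2^{-r}))$.

- A query $\omega=(j,s)\in\{1,\dots,r\}\times\{0,1\}$ has answer $G_j^s$ and weight $2/3$.
- A query $\omega=(s_1,\dots,s_r)\in\{0,1\}^r$ has answer $\sum_jg_j^{s_j}$. Its weight is $\tau2^{1-r}$ if $\bigoplus_js_j=b$, and $0$ otherwise.

For either $b$, the total weight is $\beta:=4r/3+\tau\le2r$. This fixes $\lambda=1/\beta$. Let $\bar w=(w_0+w_1)/2$.

**Lemma 5.** *For every law of $F_B$,*
$$
\sum_\omega\bar w(\omega)\,H\big(\phi_\omega(F_B)\big)\ge H(F_B)-r .
$$

*Proof.* Apply Lemma 4 to each $F_j$, and let $S=(S_1,\dots,S_r)$, which is a function of $F_B$. Queries of the first kind contribute
$$
\frac23\sum_j\big(H(F_j)+I(G^0_j;G^1_j)\big)\ge\frac23H(F_B)+\frac13H(S)-\frac r3\log16 .
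$$

Given $S$, the block is determined by the values $f_j=g_j^{1-\sigma_j}$. The answer to $(s_1,\dots,s_r)$ is then a constant plus $\sum_j(s_j\oplus\sigma_j)f_j$. If $r$ vectors $s\oplus\sigma$ form a basis of $\mathbb F_2^r$, their answers determine $f$.

Each element of a uniformly random ordered basis is uniform on the nonzero vectors. By subadditivity, the answers with $s\ne\sigma$ therefore have average conditional entropy at least $H(F_B|S)/r$. Conditioning reduces entropy, so queries of the second kind contribute at least
$$
\tau(1-2^{-r})\,\frac{H(F_B|S)}r=\frac13H(F_B|S).
$$
Add the two contributions and use $\log16<3$. ∎

### C.3 The classification problem

The input is $X=(Z,F)$, with a key $Z\in\{0,1\}^k$ and $F=(F_1,\dots,F_m)\in(\mathbb F^3)^m$. The training law $p_0$ is uniform.

To generate the label, draw $i$ uniformly from $\{1,\dots,k\}$, and then draw $\omega$ with probability $w_{Z_i}(\omega)/\beta$. Set
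$$
Y=(i,\omega,\Phi_{i,\omega}),\qquad\Phi_{i,\omega}=\big(\phi_\omega(F_B)\big)_{B\in\mathcal B_i},
$$
where each block is listed in increasing order. We impose the floor $\eta$ at the end.

**Lemma 6.** $\beta J^*_{p_0}\le m\big(3L(1-\xi)+1\big)$.

*Proof.* Take $U=\big(Z,(G_v^{c_v(Z)})_{v\le m}\big)$, so that $I(X;U)=k\log2+2mL$. Given $U$, the values $g_v^{1-c_v(Z)}$ are independent and uniform, and $(i,\omega)$ is independent of $X$. Hence $\beta I(X;Y|U)$ is the weighted sum of the conditional entropies of the answers, added over the blocks.

On a block $B$, queries of the first kind contribute $2rL/3$. An answer of the second kind has entropy $L$, unless $s=(c_v(Z))_{v\in B}$, in which case its entropy is $0$. That query has weight $\tau2^{1-r}$ whenever $\bigoplus_{v\in B}c_v(Z)=Z_i$. On average over $Z,i,B$, the second kind therefore contributes at most
$$
\tau L\big(1-2^{-r}(1+\delta)\big)=\frac{rL}3-3\xi rL .
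$$
Summing over the $m/r$ blocks gives $\beta I(X;Y|U)\le mL(1-3\xi)$. Finally, $k\log2\le m$. ∎

**Lemma 7.** *For every encoder, with $\Delta=\sqrt{I(Z;U|F)/(2k)}$ computed under $p_0$,*
$$
\beta J_{p_0}(q)\ge m\,(3L-4L\Delta-5).
$$

*Proof.* Fix $i$ and order the blocks of $\mathcal B_i$. Let $F_{<B}$ collect the blocks preceding $B$. The chain rule gives
$$
H(\Phi_{i,\omega}|U)\ge\sum_BH\big(\phi_\omega(F_B)\,\big|\,U,F_{<B}\big).
$$
Apply Lemma 5 to each conditional law of $F_B$ and sum over $B$:
$$
\sum_\omega\bar w(\omega)H(\Phi_{i,\omega}|U)\ge H(F|U)-m. \tag{8}
$$

The answers are determined by $(X,i,\omega)$, so $I(X;Y|U)\ge H(\Phi_{i,\omega}|U,i,\omega,Z_i)$. Given $(i,Z_i)$, the query is independent of $(X,U)$. Hence
$$
\beta I(X;Y|U)\ge\frac1{2k}\sum_{i,b}\sum_\omega w_b(\omega)\,H(\Phi_{i,\omega}|U,Z_i=b). \tag{9}
$$

Let $\Delta_{i,b}$ be the total variation distance between the law of $(U,F)$ and its law given $Z_i=b$. The key bits are independent of each other and of $F$. By Pinsker's inequality,
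$$
\frac1{2k}\sum_{i,b}\Delta_{i,b}^2\le\frac1{2k}\sum_iI(Z_i;U,F)\le\frac{I(Z;U|F)}{2k}=\Delta^2 .
$$
So the average of the $\Delta_{i,b}$ is at most $\Delta$.

Each $\Phi_{i,\omega}$ takes at most $e^{2Lm/r}$ values. By Lemma 8, removing the condition $Z_i=b$ in (9) costs at most
$$
\beta\,(2Lm\Delta/r+2)\le4Lm\Delta+4m .
$$
Together with (8), this gives $\beta I(X;Y|U)\ge H(F|U)-4Lm\Delta-5m$. Add $I(X;U)\ge I(F;U)=3mL-H(F|U)$. ∎

### C.4 Conclusion

We have $\log|\mathcal Y|\le\log k+\log(2r+2^r)+2Lm/r\le(L+3)m$. Now replace the label by a uniform element of $\mathcal Y$ with probability $1/\log|\mathcal Y|$. All label probabilities become at least $|\mathcal Y|^{-2}\ge e^{-Am}$, where $A=2L+6$.

By Lemma 8, this changes each of $H(Y|U)$ and $H(Y|X)$ by at most $3$. So it changes $\beta J_{p_0}(q)$ by at most $6\beta\le12m$, for every $q$.

Let $q$ be $\epsilon$-optimal for the modified problem. Lemmas 6 and 7 give
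$$
3L-4L\Delta-17\le(1+\epsilon)\big(3L(1-\xi)+13\big)\le3L(1-\zeta)+26 .
$$
Since $L\zeta\ge43$, we obtain $\Delta\ge\zeta/2$, that is,
$$
I(Z;U|F)\ge\zeta^2k/2. \tag{10}
$$

For each value $f$, let $p_f$ be the testing law with $F=f$ and $Z$ uniform. Under $p_f$, once $i$ is given, the label depends on the input only through the bit $Z_i$. The constant encoder therefore gives $J^*_{p_f}\le I(X;Y)\le\log2$.

If $q$ is $\Gamma$-robust, then $\lambda I(Z;U|F=f)\le\Gamma\log2$ for every $f$. Hence $I(Z;U|F)\le2r\Gamma$. By (10), $\Gamma\ge ak$ with $a=\zeta^2/(4r)$.

For the Hadamard code, $\xi=1/27$, so the condition on $\epsilon$ reads $\epsilon<1/26$. Given a small $\eta$, take the largest $k$ with $A2^k\le\log(1/\eta)$. Since $\Gamma(\epsilon,\eta)$ is nonincreasing in $\eta$, the last claim follows. ∎

## D Auxiliary Results

We use three standard facts:

- Pinsker's inequality: $2\,\mathrm{TV}(P,Q)^2\le\mathcal D(P\|Q)$.
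- The bound $\mathcal D(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le(u-v)^2/(v(1-v))$.
- The Donsker–Varadhan inequality: $\nu(\Phi)\le\mathcal D(\nu\|g)+\log g(e^\Phi)$ for bounded $\Phi$.

We also use a crude form of the continuity of conditional entropy.

**Lemma 8.** *Let $P,P'$ be two laws of $(A,U)$, where $A$ takes values in a set of size $n$. Then*
$$
|H_P(A|U)-H_{P'}(A|U)|\le\mathrm{TV}(P,P')\log n+2 .
$$

*Proof.* Let $Q(a|u)=\frac12P'(a|u)+\frac1{2n}$, so that $0\le-\log Q\le\log(2n)$. Then
$$
H_P(A|U)\le\mathbb E_P[-\log Q]\le\mathbb E_{P'}[-\log Q]+\mathrm{TV}(P,P')\log(2n).
$$
Moreover, $\mathbb E_{P'}[-\log Q]\le H_{P'}(A|U)+\log2$. Use $2\log2<2$, and exchange the roles of $P$ and $P'$. ∎
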